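# Federated Learning over Noisy Channels: A 3 dB Threshold for Emulating Analog Aggregation One Client at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a crowd of clients that transmit together over the air learn something that is out of reach when such clients are heard one at a time? We study this question for arbitrary interactive federated learning (FL) protocols with a Gaussian multiple-access uplink and any noisy downlink. Nothing is assumed about the loss function, the codes, the transmit power or the number of rounds. Local datasets are drawn independently from a population in a known finite class $\mathcal P$.

Suppose the uplink signal-to-noise ratio (SNR) is multiplied by any $G>2$. We prove that a computationally unbounded server can then reproduce the output distribution of any $N$-client protocol, within total variation $\varepsilon$, from $\mathcal O((N/\varepsilon)^{c}\ln|\mathcal P|)$ sessions, each with one real client and simulated partners. The exponent $c$ depends only on $G$ and tends to the optimal value 2 as $G$ grows. The client programs and the downlink are unchanged. The 3 dB threshold is sharp for this kind of emulation: for $1\le G<2$, some two-client protocols require order $|\mathcal P|$ sessions.

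Two consequences follow. With shared randomness, the emulation can replace power-limited Gaussian links by bit pipes at the single-client capacities (at gain $G$ on the uplink), plus a finite-length term. Under a hard energy cap, learning a parity from one example per client needs exponentially many clients whenever a client's capacity at twice its SNR falls a constant fraction short of the example's length.

## I. Introduction

Federated learning [2] trains a model through repeated exchanges between a server and many clients. In wireless systems both directions are noisy. With analog aggregation [3], the clients transmit simultaneously and the server receives the noisy sum of their signals.

Wei and Shen [1] asked how much of this noise FL can tolerate. For strongly convex losses, they showed that FedAvg keeps its $\mathcal O(1/T)$ rate if the SNR grows as $t^2$, and that a constant uplink SNR suffices when model differentials are sent. They explain this by a "flying under the radar" principle: channel noise is harmless while it stays below the noise of stochastic gradient descent (SGD). Their conditions also let the noise per client grow with the number of participants. Losses that are not strongly convex are left open.

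For a general task, two different SNRs could decide whether learning is feasible. One is the SNR after aggregation, which grows with the number of clients $N$. The other is the SNR of a single client. The obvious way to relate them is to hear every client separately and add the results, but this needs an $N$-fold SNR gain. Improving on it is difficult because noise propagates in both directions. Each transmission depends, through the downlink, on the earlier noise and on the data of all other clients.

We show that the factor $N$ can be replaced by any constant larger than 2, at the price of polynomially more clients. The main contributions are the following.

- **A comparison inequality.** Consider any protocol with Gaussian uplink noise and independent clients. We bound the effect of changing the data distribution of all clients by the effects of changing it for one client at a time, heard alone at gain $G>2$ (Theorem 1). The bound involves neither power, bandwidth nor the number of rounds.
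- **A sharp threshold for emulation.** For a known finite class $\mathcal P$ of populations, a computationally unbounded server can emulate any such protocol with $\mathrm{poly}(N)\ln|\mathcal P|$ single-client sessions when $G>2$ (Theorem 2). When $1\le G<2$, order $|\mathcal P|$ such sessions can be necessary (Theorem 3).
- **Separation of learning and channel coding.** With shared randomness and hard power limits, the emulation runs over error-free digital links (Theorem 4). For parity learning under a hard energy cap, we locate the critical SNR within 3 dB over all interactive protocols (Theorem 5).

These results concern the resources of each client. The emulation uses more clients and more total airtime than the original protocol, so it does not deny the speed advantage of analog aggregation.

Section II reviews related works and Section III gives the system model. Section IV presents the threshold, Section V gives two design examples, and Section VI concludes. All proofs are in the Appendices.

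## II. Related Works

**FL with noisy links.** Convergence has been analyzed for a noisy downlink [4] and for noise in both directions [1], [5], [6]. These works study specific algorithms, and [5] raises the question of lower bounds that hold for every algorithm. Jha, Mayekar and Tyagi [7] prove such bounds for convex optimization with one transmitter and a noiseless downlink.

**Analog versus digital aggregation.** When the number of transmitters and the total bandwidth are fixed, superposition can greatly outperform separate source and channel coding [8], [9]. Our results are consistent with this. They show that polynomially more clients can stand in for superposition.

**Limits of learning from noisy sums.** Abbe et al. [10] show that gradient descent is limited to statistical queries when its precision is sufficiently coarse relative to the sampling error. The closest results to Theorem 1 come from differential privacy. Cheu and Ullman [11] replace samples one at a time to prove lower bounds for private algorithms that see each sample once. Asi et al. [12] prove a lower bound for private selection that allows arbitrarily many adaptive noisy sums. Both rely on a privacy budget, which limits what one client can reveal. Theorem 1 allows unlimited reuse of the data and needs no budget, so it remains informative when each client sends many bits.

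**Sources of the techniques.** For noiseless public communication, one-client changes control all-client changes through the cut-and-paste property; see [13]. A noisy sum does not have this property. Damgård, Kilian and Salvail [14] showed that a two-party binary channel is cryptographically useless when its noise can be split between the parties. Applied here, that splitting gives $G=N$.

Private computation from channel noise goes back to [15], and our converse borrows the gradual-release idea from the AND protocol of [16]. The emulator updates a reference distribution, as in [17], and is analyzed with the mixture argument of [18]. Channel simulation by rejection sampling is from [19]. Communication lower bounds for parity over noiseless links appear in [20].

## III. System Model for Learning and Noisy Communication

### A. FL Problem Formulation

There are $N$ clients, and client $k\in[N]$ holds a local dataset $z_k$. The datasets are drawn independently from an unknown *population* $P$. This includes non-IID clients, because $P$ may first draw a client-specific distribution and then draw samples from it.

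The usual goal is a model $\mathbf w$ with small population loss $\mathbb E_{z\sim P}f(\mathbf w,z)$. We will reproduce the whole distribution of the server's output, so $f$ can be arbitrary. All spaces are standard Borel, all maps are measurable, and $\mathrm{TV}$ denotes total variation distance.

### B. FL over Noisy Uplink and Downlink Channels

The server has randomness $\omega$, which includes any randomness shared with the clients. Client $k$ has private randomness $r_k$, which includes its mini-batch choices and its downlink noise. Write $\xi_k=(z_k,r_k)$. The datasets, the $r_k$, $\omega$ and the uplink noise are mutually independent. A *protocol* repeats three steps for $t=1,\dots,T$.

**(1) Downlink communication.** The server transmits any function of $\omega$ and its past receptions $\mathbf y_{<t}$. Each client receives it through an arbitrary channel driven by $r_k$.

**(2) Local computation.** Each client forms a signal from its data and everything it has received. Thus
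$$\mathbf x_t^k=X_t^k(\xi_k,\omega,\mathbf y_{<t})\in\mathbb R^d$$
for some map $X_t^k$. A client that is not scheduled sends zero.

**(3) Uplink communication.** The server receives
$$\mathbf y_t=\sum_{k=1}^N\mathbf x_t^k+\mathbf n_t,\qquad \mathbf n_t\overset{\text{IID}}{\sim}\mathcal N(0,I_d).\tag{1}$$

The trained model is a function of the *transcript* $(\omega,\mathbf y_1,\dots,\mathbf y_T)$, whose law is denoted by $\mathsf L(P)$. This covers model and model differential transmission, partial participation, client memory and all codes.

### C. Solo Sessions

Fix a gain $G\ge1$, a role $k\in[N]$ and a population $Q$. In a *solo session*, one fresh real client runs the program of client $k$ over the original downlink. The server simulates the other $N-1$ clients in software, with datasets drawn from $Q$. It hears the real client alone at $G$ times the original SNR:
$$\mathbf o_t=\mathbf x_t^k+\mathbf u_t,\qquad \mathbf u_t\sim\mathcal N(0,G^{-1}I_d).$$
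It adds the simulated signals and artificial noise, and continues the protocol with
$$\mathbf y_t=\mathbf o_t+\sum_{j\ne k}\mathbf x_t^j+\mathbf a_t,\qquad \mathbf a_t\sim\mathcal N\big(0,(1-G^{-1})I_d\big).\tag{2}$$
Either design technique of [1], power control or diversity combining, can supply the gain.

The server's *view* consists of $\omega$, $(\xi_j)_{j\ne k}$ and all $\mathbf a_t,\mathbf o_t$. Let $\mathsf V_k(P,Q)$ be its law when the real client's data come from $P$. Define
$$\beta_k(P,Q)=\mathrm{TV}\big(\mathsf V_k(P,Q),\mathsf V_k(Q,Q)\big).$$
This measures how well one session can reveal that the guess $Q$ is wrong. Running the session requires no knowledge of $P$.

## IV. Emulation Analysis of FL over Noisy Channels

### A. Comparing One Client with All Clients

For $G>2$, let
$$\theta=\frac{\sqrt{G-1}-1}{\sqrt{G-1}+1}\in(0,1).$$

**Theorem 1.** *Let $G>2$. For every protocol of Section III-B and all populations $P,Q$,*
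$$\mathrm{TV}\big(\mathsf L(P),\mathsf L(Q)\big)\le\sum_{k=1}^N\beta_k(P,Q)^{\theta}.\tag{3}$$

**Remark 1.** Replacing $Q$ by $P$ one client at a time easily gives a similar bound, but with the wrong partners. At step $k$, the first $k-1$ clients already hold data from $P$, and they steer client $k$ through the downlink. A server that does not know $P$ cannot simulate them. In (3), every partner holds data from $Q$.

**Remark 2.** The proof, in Appendix A, splits the uplink noise into two halves. One half hides the replacement of client $k$. The other is recorded with the transcript, so its joint law with the transcript stays under control. The protocol sees only the sum of the halves and cannot treat them differently. Forward and reverse hypercontractivity make this symmetry quantitative. The same noise serves all $N$ replacements, which is why the gain does not grow with $N$.

### B. Emulation above 3 dB

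Suppose $P$ belongs to a known finite class $\mathcal P$ with $|\mathcal P|\ge2$. The emulator starts from the uniform prior $\pi_1$ on $\mathcal P$ and repeats the following for $i=1,\dots,J$.

1. Form the mixture $Q_i=\sum_{P'\in\mathcal P}\pi_i(P')P'$.
2. Run a solo session with a uniformly random role and simulated population $Q_i$.
3. Update $\pi_i$ to $\pi_{i+1}$ by Bayes' rule.

Finally, it draws $i$ uniformly from $[J]$, runs the whole protocol in software with data from $Q_i$, and outputs that transcript.

**Theorem 2.** *Let $G>2$, $\varepsilon\in(0,1)$ and*
$$J=\Big\lceil\tfrac12\,(N/\varepsilon)^{2/\theta}\ln|\mathcal P|\Big\rceil.\tag{4}$$
*For every protocol of Section III-B and every $P\in\mathcal P$, the law of the emulator's output is within total variation $\varepsilon$ of $\mathsf L(P)$.*

The proof is in Appendix B. Any guarantee on the population loss that holds with probability $1-\alpha$ for the protocol therefore holds with probability $1-\alpha-\varepsilon$ for the emulator. Hard limits on downlink power, client bandwidth, client memory and client computation are preserved. We place no bound on the server's computation.

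**Remark 3.** The exponent in (4) decreases with the gain.

| Gain $G$ | 3 | 5 | 10 | 26 | $\to\infty$ |
|---|---|---|---|---|---|
| Exponent $2/\theta$ | 11.7 | 6 | 4 | 3 | $\to2$ |

No exponent below 2 is possible at a fixed gain. Let $T=d=1$, let all clients hold the same $z\in\{\pm1\}$, and let each send $3z/N$. The protocol finds $z$ with probability above $0.99$. After $J$ sessions, the Kullback–Leibler (KL) divergence between the two cases is $18JG/N^2$, so $J=\Omega(N^2/G)$ is necessary.

**Remark 4.** Infinite classes can be handled by covering. If the true population is only within total variation $\varepsilon/(J+N)$ of a member of $\mathcal P$, coupling the datasets shows that the error is at most $2\varepsilon$.

### C. Converse below 3 dB

**Theorem 3.** *Let $1\le G<2$. The protocols below use a noiseless downlink.*

1. *For every $\eta>0$, there are a two-client protocol and populations $P,Q$ with $\beta_1,\beta_2\le\eta$ and $\mathrm{TV}(\mathsf L(P),\mathsf L(Q))\ge1-\eta$.*
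2. *For every $M\ge2$, there are a class $\mathcal P$ of $M$ populations and a two-client protocol that identifies $P\in\mathcal P$ with probability at least $0.99$. However, consider any procedure whose only access to real clients is $J$ solo sessions of this protocol, with adaptively chosen roles and simulated populations. It identifies a uniformly random $P\in\mathcal P$ with probability at most $(J+1)/M+0.01$.*

The proof is in Appendix C. The worst-case number of sessions thus drops from linear to logarithmic in $|\mathcal P|$ as $G$ crosses 2.

**Remark 5.** Below 3 dB, two clients can use the channel noise to compute the AND of two bits privately: a partner holding 0 learns almost nothing, even with the better receiver. Theorem 3 concerns emulation by solo sessions. It does not show that an orthogonal-access protocol designed from scratch for the same task must pay 3 dB.

## V. Communication Design Examples

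### A. Design Example I: Digital Links at Single-Client Capacity

Call a protocol *$(m,S)$-limited* if each client is silent outside a set of $m$ real channel uses determined by $\omega$, and its total energy is at most $mS$ for every realization. The sets of different clients may overlap. For $\ell\ge\ln4$, define
$$B(m,S,\ell)=\left\lceil\frac{I+\sqrt{6I\ell}+\ln(2\ell)}{\ln2}\right\rceil,\qquad I=\frac m2\ln(1+S).\tag{5}$$
When $I\gg\ell$, this is $(1+o(1))\frac m2\log_2(1+S)$ bits.

**Theorem 4.** *In the setting of Theorem 2, let $\ell=\ln(6JT/\varepsilon)$ and allow shared randomness. The transcript can be emulated within total variation $2\varepsilon$ by $J$ clients over error-free digital links, in each of the following cases.*

1. *Suppose the downlink adds independent $\mathcal N(0,I_d)$ noise at each client. Suppose the broadcast and each client's signal in round $t$ always have energy at most $dS_t^{\rm DL}$ and $dS_t^{\rm UL}$, respectively. Then, in round $t$ of its session, a client receives $B(d,S_t^{\rm DL},\ell)$ bits and sends $B(d,GS_t^{\rm UL},\ell)$ bits.*
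2. *Suppose the protocol is $(m,S)$-limited, with any downlink. Then each client reads the messages of the earlier clients and sends a single message of $B(m,GS,\ell)$ bits.*

The proof is in Appendix D. The theorem turns lower bounds for bit-limited learning with $J$ clients into lower bounds for interactive analog FL with $N$ clients. At high SNR, a gain close to 2 adds only about half a bit per channel use.

### B. Design Example II: The SNR Needed to Learn a Parity

Let $s\in\mathbb F_2^n$ be unknown. Under $P_s$, each client holds one example $(\mathbf c,\langle\mathbf c,s\rangle)$ with $\mathbf c$ uniform in $\mathbb F_2^n$.

**Theorem 5.** *Fix $\epsilon\in(0,1)$.*

1. *There are $c_0>0$ and $n_0$, depending only on $\epsilon$, such that the following holds for $n\ge n_0$. If*
$$\tfrac m2\log_2(1+2S)\le(1-\epsilon)n,$$
*then every $(m,S)$-limited protocol that recovers a uniformly random $s$ with probability at least $1/2$ has $N\ge2^{c_0n}$. This holds even with a noiseless downlink.*
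2. *Fix $S>0$. If $\frac m2\log_2(1+S)\ge(1+\epsilon)n$, then an $(m,S)$-limited protocol with $N=2n$ and no downlink recovers $s$ with probability tending to one as $n\to\infty$.*

The proof is in Appendix E. For a fixed ratio $m/n$, the critical SNR therefore lies between $\frac12(2^{2n/m}-1)$ and $2^{2n/m}-1$. The upper value is the SNR at which a client can upload its raw example.

**Remark 6.** Suppose the $N$ signals in a channel use are independent, each with variance $S$. Their sum then has sampling variance $NS$, which exceeds the channel noise by a large polynomial factor when $N$ is a large polynomial in $n$. The channel noise is far "under the radar", yet part 1 shows that learning fails. The principle of [1], established there for strongly convex losses, therefore does not extend to all learning tasks.

## VI. Conclusion

With an uplink SNR gain above 3 dB, any interactive protocol over a Gaussian multiple-access uplink can be emulated one client at a time, whatever its downlink. For independent clients from a known finite class, the number of sessions is polynomial in $N$ and logarithmic in the class size. Below 3 dB, this form of emulation can need exponentially more sessions.

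Three questions remain open: the best exponent for a given $G$, when the emulator can be made computationally efficient, and whether the 3 dB gap in Theorem 5 can be closed.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

Let $\delta=1/G$, and let $\gamma_\delta$ be the density of $\mathcal N(0,\delta I)$. Vectors and maps without a round index are stacked over all rounds. Define
$$f_k^P(\mathbf o,\mathbf y,\omega)=\mathbb E_{z\sim P,\,r_k}\Big[\gamma_\delta\big(\mathbf o-X^k((z,r_k),\omega,\mathbf y)\big)\Big],\qquad h_k=\Big(1-\frac{f_k^P}{f_k^Q}\Big)_+ .$$
The function $f_k^P$ is positive and linear in $P$, and $0\le h_k\le1$.

We use two known facts. First, if a measure $\mu$ lies below each of two probability measures, their total variation distance is at most one minus the mass of $\mu$. Equality holds when $\mu$ is their minimum.

Second, let $\mathbf g,\mathbf g'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$ or $-\rho I$, where $0\le\rho<1$. For nonnegative measurable $w,h$,
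$$\|w\|_{1-\rho}\|h\|_{1-\rho}\le\mathbb E[w(\mathbf g)h(\mathbf g')]\le\|w\|_{1+\rho}\|h\|_{1+\rho},\tag{6}$$
where $\|w\|_p=(\mathbb E\,w(\mathbf g)^p)^{1/p}$. These are the hypercontractive inequality of Nelson [21] and its reverse due to Borell [22]. Both are contained in [23, Theorem 1].

### B. Lemmas and proofs

**Lemma 1.** *In a solo session, condition on $\omega$, $(\xi_j)_{j\ne k}$ and $\mathbf a$. Then $\mathbf y$ is a function of $\mathbf o$. If $z_k\sim P$, the conditional density of $\mathbf o$ is $f_k^P(\mathbf o,\mathbf y,\omega)$.*

*Proof.* By (2) and induction on $t$, $\mathbf y_{\le t}$ is a function of $\mathbf o_{\le t}$. Given also $\xi_k$ and $\mathbf o_{<t}$, the vector $\mathbf o_t$ is Gaussian with mean $X_t^k(\xi_k,\omega,\mathbf y_{<t})$ and covariance $\delta I$. Multiply these densities over $t$ and average over $\xi_k$. ∎

Now let $G>2$. Take independent centered Gaussian vectors $\mathbf u,\mathbf u'$ with covariance $\delta I$ and $\mathbf e,\mathbf e'$ with covariance $(\frac12-\delta)I$. Set
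$$\mathbf v=\mathbf u'+\mathbf e',\qquad\mathbf n=\mathbf u+\mathbf e+\mathbf v.\tag{7}$$
Then $\mathbf n$ is standard Gaussian.

**Lemma 2.** *For every value of $\mathbf n$ and all measurable $w,h$ with values in $[0,1]$,*
$$\mathbb E[w(\mathbf v)h(\mathbf u)\mid\mathbf n]\le\big(\mathbb E[w(\mathbf v)h(\mathbf u')\mid\mathbf n]\big)^\theta.$$

*Proof.* Given $\mathbf n$, the vector $\mathbf v$ has law $\mathcal N(\mathbf n/2,I/4)$, and both $\mathbf u$ and $\mathbf u'$ have law $\mathcal N(\delta\mathbf n,\delta(1-\delta)I)$. The conditional cross-covariance is $-\frac\delta2I$ for $(\mathbf v,\mathbf u)$ and $+\frac\delta2I$ for $(\mathbf v,\mathbf u')$. After standardization, the correlations are $-\rho$ and $+\rho$, where
$$\rho=\sqrt{\frac{\delta}{1-\delta}}=\frac1{\sqrt{G-1}}<1,\qquad\theta=\frac{1-\rho}{1+\rho}.$$

A function $\phi$ with values in $[0,1]$ satisfies $\phi^{1+\rho}\le\phi^{1-\rho}$, and hence $\|\phi\|_{1+\rho}\le\|\phi\|_{1-\rho}^\theta$. Take norms under the conditional marginal laws. Applying the upper bound in (6) and then the lower bound gives
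$$\mathbb E[w(\mathbf v)h(\mathbf u)\mid\mathbf n]\le\|w\|_{1+\rho}\|h\|_{1+\rho}\le\big(\|w\|_{1-\rho}\|h\|_{1-\rho}\big)^\theta\le\big(\mathbb E[w(\mathbf v)h(\mathbf u')\mid\mathbf n]\big)^\theta.\qquad∎$$

### C. Proof of Theorem

Run the protocol (1) with the noise (7). Let $\mathbb H_k$ be the law of this run when clients $1,\dots,k$ draw their data from $P$ and the others from $Q$. Let $\mathbb E_k$ be the corresponding expectation. Define
$$\Omega_k=(\omega,\mathbf y,\mathbf v,\xi_{k+1},\dots,\xi_N),$$
and let $\Delta_k$ be the total variation distance between the laws of $\Omega_k$ under $\mathbb H_k$ and $\mathbb H_0$. We have $\Delta_0=0$ and $\mathrm{TV}(\mathsf L(P),\mathsf L(Q))\le\Delta_N$. It therefore suffices to prove
$$\Delta_k\le\Delta_{k-1}+\beta_k^\theta.\tag{8}$$

Fix $k$ and put
$$H=h_k(\mathbf x^k+\mathbf u,\mathbf y,\omega),\qquad H'=h_k(\mathbf x^k+\mathbf u',\mathbf y,\omega).$$
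With $\mathbf o=\mathbf x^k+\mathbf u$ and $\mathbf a=\mathbf e+\mathbf v$, a run under $\mathbb H_0$ is exactly a solo session in which all data come from $Q$. Lemma 1 then gives $\mathbb E_0H=\beta_k$. The pairs $(\mathbf n,\mathbf u)$ and $(\mathbf n,\mathbf u')$ have the same law, and the protocol depends on the noise only through $\mathbf n$. Hence
$$\mathbb E_0H'=\beta_k.\tag{9}$$

*1) The common part of the two laws.* Take the minimum of the laws of $\Omega_{k-1}$ under $\mathbb H_{k-1}$ and $\mathbb H_0$. Let $w=w(\Omega_{k-1})\in[0,1]$ be its density with respect to the first law. Then
$$\mathbb E_{k-1}w=1-\Delta_{k-1},\qquad\mathbb E_{k-1}[w\,\Phi(\Omega_{k-1})]\le\mathbb E_0\Phi(\Omega_{k-1})\quad\text{for all }\Phi\ge0.\tag{10}$$

*2) Replacing client $k$.* Define the measure
$$\mu(A)=\mathbb E_{k-1}\big[\mathbf 1\{\Omega_k\in A\}\,w\,(1-H)\big].$$
Since $\Omega_k$ is a function of $\Omega_{k-1}$, dropping the factor $1-H$ and using (10) gives $\mu(A)\le\mathbb H_0(\Omega_k\in A)$.

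Next, the variable $C=(\omega,(\xi_j)_{j\ne k},\mathbf e,\mathbf v)$ has the same law under $\mathbb H_{k-1}$ and $\mathbb H_k$, and $\Omega_k$ is a function of $(C,\mathbf o)$. By Lemma 1, the density of $\mathbf o$ given $C$ is $f_k^Q$ under $\mathbb H_{k-1}$ and $f_k^P$ under $\mathbb H_k$. Since $(1-h_k)f_k^Q\le f_k^P$, dropping the factor $w$ gives $\mu(A)\le\mathbb H_k(\Omega_k\in A)$.

Thus $\mu$ lies below both laws of $\Omega_k$, and
$$\Delta_k\le1-\mathbb E_{k-1}[w(1-H)]=\Delta_{k-1}+\mathbb E_{k-1}[wH].\tag{11}$$

*3) Exchanging the noise components.* Condition on $\omega$, all $\xi_j$ and $\mathbf n$. This fixes $\mathbf y$ and $\mathbf x^k$. The weight $w$ becomes a function of $\mathbf v$, while $H$ and $H'$ become the same function of $\mathbf u$ and $\mathbf u'$, respectively. Lemma 2 and Jensen's inequality give
$$\mathbb E_{k-1}[wH]\le\big(\mathbb E_{k-1}[wH']\big)^\theta.\tag{12}$$

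Given $\omega$, all $\xi_j$, $\mathbf u$, $\mathbf e$ and $\mathbf v$, the law of $\mathbf u'$ depends only on $\mathbf v$. It is the same under $\mathbb H_{k-1}$ and $\mathbb H_0$. Also, $\mathbf x^k=X^k(\xi_k,\omega,\mathbf y)$ is a function of $\Omega_{k-1}$. Integrating out $\mathbf u'$ therefore turns $H'$ into one function $\Phi(\Omega_{k-1})$ under both laws. By (10) and (9),
$$\mathbb E_{k-1}[wH']=\mathbb E_{k-1}[w\Phi]\le\mathbb E_0\Phi=\beta_k.$$
Together with (11) and (12), this proves (8). ∎

## Appendix B: Proof of Theorem 2

Let $k_i$ be the role in session $i$. By Lemma 1 and the linearity of $f_k^P$ in $P$, Bayes' rule reads
$$\pi_{i+1}(P)=\pi_i(P)\,\frac{f_{k_i}^P}{f_{k_i}^{Q_i}},$$
where both functions are evaluated at the data of session $i$. Since $\pi_{J+1}(P)\le1$,
$$\sum_{i=1}^J\ln\frac{f_{k_i}^P}{f_{k_i}^{Q_i}}\le\ln|\mathcal P|.$$

Let $P$ be the true population. Given the past and $k_i$, the expectation of the $i$-th term is the KL divergence of $\mathsf V_{k_i}(P,Q_i)$ from $\mathsf V_{k_i}(Q_i,Q_i)$. The negative part of a log-likelihood ratio has expectation at most 1, so we may take expectations term by term. Pinsker's inequality gives
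$$\frac1{JN}\sum_{i=1}^J\sum_{k=1}^N\mathbb E\,\beta_k(P,Q_i)^2\le\frac{\ln|\mathcal P|}{2J}.$$

The output law is the average of $\mathsf L(Q_i)$ over $i$ and over the sessions. By convexity of total variation, Theorem 1 and Jensen's inequality, its distance from $\mathsf L(P)$ is at most
$$\frac1J\sum_{i=1}^J\sum_{k=1}^N\mathbb E\,\beta_k(P,Q_i)^\theta\le N\Big(\frac{\ln|\mathcal P|}{2J}\Big)^{\theta/2}\le\varepsilon.\qquad∎$$

## Appendix C: Proof of Theorem 3

**Lemma 3.** *Let $1\le G<2$ and $\eta>0$. There is a two-client protocol with one-bit inputs that has the following properties.*

- *For every input pair, the server computes the AND with error probability at most $\eta$.*
- *In a solo session of either role whose simulated client has input 0, the views for real inputs 0 and 1 are within total variation $\eta$.*

*Proof.* Take $L\ge1$, $p=e^{-2L^2}$ and $R=\lceil6L^2\rceil$, so that $2^{-R}\le p^2$. At first, assume that the clients can also announce public one-bit flags without error. One *trial* has two stages.

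1. Each client is independently *active* with probability $p$, whatever its input. Let $\alpha_1,\alpha_2$ be the indicators. The clients simultaneously send $L\alpha_1$ and $-L\alpha_2$. The trial stops if the received value has $|y|>1$.
2. For up to $R$ steps, both clients announce "stay" or "quit". A client that is active and has input 1 always stays. Any other client uses a fresh fair coin. The trial stops after the first step that contains a "quit".

The trial *succeeds* if $|y|\le1$ and nobody quits in $R$ steps. The protocol runs $K=\lceil L/p^2\rceil\le2L/p^2$ independent trials and outputs 1 if any of them succeeds.

*Correctness.* If both inputs are 1, a trial succeeds whenever both clients are active and the noise is at most 1 in magnitude. This has probability at least $p^2/2$, so the error probability is at most $e^{-L/2}$. If an input is 0, a trial succeeds with probability at most $2^{-R}(p+2^{-R})\le2p^3$. The error probability is then at most $4Lp$.

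*The view.* By symmetry, let client 1 be real, and consider one trial. The server sees $o=L\alpha_1+u$, the artificial noise $a$, the indicator $\alpha_2$, the coins of client 2 and the flags. Here $y=o+a-L\alpha_2$. Only the flags have a law that depends on the real input.

Let $\tau$ be the first step at which the coins of client 2 say "quit", truncated at $R$. Because client 2 has input 0, it follows these coins. The variable $\tau$ is independent of $(o,a,\alpha_2)$, and $\mathbb E\,2^\tau=R+1$.

Let $\lambda(o)=\Pr(\alpha_1=1\mid o)$. With input 0, the flags of client 1 are fair coins. With input 1, given the rest of the view, they are all "stay" with probability $\lambda(o)$ and are fair coins otherwise. Fair coins produce $\tau$ consecutive stays with probability $2^{-\tau}$. Hence the $\chi^2$-divergence of the input-1 view from the input-0 view is
$$\chi^2=\mathbb E\big[\lambda(o)^2(2^\tau-1)\mathbf 1\{|y|\le1\}\big]=R\,\mathbb E\big[\lambda(o)^2\mathbf 1\{|y|\le1\}\big].$$

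With $\delta=1/G$, the density of $o$ is $q(o)=(1-p)\gamma_\delta(o)+p\gamma_\delta(o-L)\ge\frac12\gamma_\delta(o)$. Completing the square gives
$$q(o)\lambda(o)^2\le2p^2\,\frac{\gamma_\delta(o-L)^2}{\gamma_\delta(o)}=2p^2e^{GL^2}\gamma_\delta(o-2L).$$
If $o$ has density $\gamma_\delta(\cdot-2L)$, then $y$ has the law of $2L-L\alpha_2+g$ with $g\sim\mathcal N(0,1)$. The event $|y|\le1$ then has probability at most $e^{-(2L-1)^2/2}+p\le2e^{2L-2L^2}$. Therefore
$$\chi^2\le4Rp^2\,e^{2L-(2-G)L^2}.$$
The KL divergence over all $K$ trials is at most $K\chi^2\le8LR\,e^{2L-(2-G)L^2}$. Since $G<2$, this tends to zero as $L\to\infty$. Using Pinsker's inequality, fix $L$ so that both the error probability and the distance between the views are at most $\eta/2$.

*Sending the flags.* Send each flag as $\pm A$ in its own channel use, decode it by its sign, and relay it on the downlink. Clients are silent in the remaining slots of a stopped trial. Couple this protocol with the one that acts on the true flags. They agree unless one of at most $2KR$ noise samples reaches $A$ in magnitude, which has probability at most $\eta/4$ for large $A$. In the protocol that acts on the true flags, the additional observations are those flags plus independent noise. They cannot increase the distance between the views. Both bounds are therefore at most $\eta$. ∎

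*Proof of Theorem 3.* For part 1, apply Lemma 3 with $\eta/2$. Let $P$ and $Q$ be the point masses at 1 and 0.

For part 2, let $\mathcal P$ consist of the point masses at $s\in[M]$. For each $\sigma\in[M]$, run an independent copy of the protocol of Lemma 3, with $\eta=0.01/M$, on the inputs $\mathbf 1\{z_1=\sigma\}$ and $\mathbf 1\{z_2=\sigma\}$. With probability at least $0.99$, only copy $s$ outputs 1.

For the lower bound we may assume $J<M$. Call a client *blank* if it uses input 0 in every copy. If the simulated dataset is not $s$, a session with a real client differs from one with a blank client only in copy $s$, where the simulated input is 0. The two views are then within distance $\eta$.

We can thus couple the real run of the procedure with a run against blank clients. Except with probability $J\eta\le0.01$, the runs agree until $s$ is first used as a simulated dataset. On this event, the real run outputs $s$ only if the blank run uses $s$ as a simulated dataset or outputs it. The blank run is independent of $s$ and names at most $J+1$ values, so this has probability at most $(J+1)/M$. ∎

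## Appendix D: Proof of Theorem 4

**Lemma 4.** *Let $\mathbf o\in\mathbb R^m$ be generated by $o_i=x_i(o_{<i})+g_i$, where the $g_i$ are independent standard Gaussians and $\sum_ix_i^2\le mS$ always. Let $\ell\ge\ln4$. Using shared randomness, an encoder that knows the maps $x_i$ can send $B(m,S,\ell)$ bits from which the decoder produces a sample within total variation $3e^{-\ell}$ of the law of $\mathbf o$. The decoder need not know the maps.*

*Proof.* Let $f$ be the density of $\mathbf o$ and let $\varphi=\gamma_{1+S}$. With $I$ as in (5),
$$\ln\frac{f(\mathbf o)}{\varphi(\mathbf o)}=I+\frac{\|\mathbf x\|^2+2\langle\mathbf x,\mathbf g\rangle-S\|\mathbf g\|^2}{2(1+S)}\le I+\frac{2\langle\mathbf x,\mathbf g\rangle+S(m-\|\mathbf g\|^2)}{2(1+S)}.$$
The exponential martingale bound gives $\Pr(\langle\mathbf x,\mathbf g\rangle>\sqrt{2mS\ell})\le e^{-\ell}$. By [24, Lemma 1], $\Pr(m-\|\mathbf g\|^2>2\sqrt{m\ell})\le e^{-\ell}$. Outside these two events, the last fraction is at most
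$$\sqrt{m\ell}\,\frac{\sqrt S(\sqrt2+\sqrt S)}{1+S}\le\sqrt{\frac{3m\ell S}{1+S}}\le\sqrt{6I\ell}.$$
Here we used the Cauchy–Schwarz inequality and $S/(1+S)\le\ln(1+S)$. Setting $\Lambda=e^{I+\sqrt{6I\ell}}$, we obtain
$$\kappa:=\int\min(f,\Lambda\varphi)\ge1-2e^{-\ell}\ge\tfrac12.$$

The parties share $2^B\ge2\ell\Lambda$ independent samples from $\varphi$. The encoder accepts each with probability $\min(1,f/(\Lambda\varphi))$. It sends the index of the first accepted sample, or index 1 if there is none. No sample is accepted with probability at most $\exp(-2^B\kappa/\Lambda)\le e^{-\ell}$. An accepted sample has density $\min(f,\Lambda\varphi)/\kappa$, which is within distance $1-\kappa\le2e^{-\ell}$ of $f$. ∎

*Proof of Theorem 4.* For part 1, run the emulator of Theorem 2 and replace each transmission using Lemma 4 with $m=d$. Uplink observations are first scaled by $\sqrt G$ to have unit noise variance. There are at most $2JT$ replacements, so the added error is at most $6JTe^{-\ell}=\varepsilon$.

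For part 2, draw all of the server's random choices from the shared randomness. These include the role, $\omega$, the simulated clients, the artificial noise, and the observations in the channel uses where the real client must be silent. The posterior $\pi_i$ is then a function of the shared randomness and the earlier messages, so the new client can compute it. The client draws its own $r_k$.

Given these variables and $z_k$, the remaining $m$ observations, scaled by $\sqrt G$, have the form in Lemma 4 with SNR $GS$. The client knows the maps. One message of $B(m,GS,\ell)$ bits therefore reproduces the whole view within distance $3e^{-\ell}$. The added error is at most $3Je^{-\ell}\le\varepsilon$. ∎

## Appendix E: Proof of Theorem 5

*Part 1.* Take $G=2+\epsilon$ and $\ell=\epsilon^2n/400$. Concavity gives $\ln(1+GS)\le\frac G2\ln(1+2S)$, and hence $\frac m2\log_2(1+GS)\le(1-\epsilon/2)n$. The square-root term in (5) contributes at most $0.15\,\epsilon n$ bits. Therefore
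$$B:=B(m,GS,\ell)\le(1-\epsilon/3)n$$
for all $n$ above a constant that depends only on $\epsilon$.

Let $Q$ be uniform on $\mathbb F_2^{n+1}$. Then $dP_s/dQ=1+\psi_s$, where the functions $\psi_s(\mathbf c,b)=(-1)^{\langle\mathbf c,s\rangle+b}$ are orthonormal in $L^2(Q)$.

Fix a role $k$. As in Appendix D, the view of a session with simulated population $Q$ is reproduced, within distance $3e^{-\ell}$, from shared randomness and one $B$-bit message. The encoder does not depend on $s$. Fix the shared randomness, and let $W_j(z)$ be the probability of message $j$ on data $z$. Bessel's inequality, the bound $W_j^2\le W_j$ and the Cauchy–Schwarz inequality give
$$\mathbb E_s\sum_j\big|\mathbb E_Q[\psi_sW_j]\big|\le2^{-n/2}\sum_j\sqrt{\mathbb E_QW_j}\le2^{(B-n)/2}.$$
It follows that $\mathbb E_s\beta_k(P_s,Q)\le2^{-\epsilon n/6}+6e^{-\epsilon^2n/400}$.

Under $Q$, the protocol's output equals an independent uniform $s$ with probability at most $2^{-n}$. Theorem 1 and Jensen's inequality therefore give
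$$\tfrac12-2^{-n}\le\mathbb E_s\,\mathrm{TV}\big(\mathsf L(P_s),\mathsf L(Q)\big)\le N\big(2^{-\epsilon n/6}+6e^{-\epsilon^2n/400}\big)^\theta.$$
Since $\theta>0$ depends only on $\epsilon$, part 1 follows.

*Part 2.* Give the $2n$ clients disjoint sets of $m$ channel uses. For large $n$, sending $n+1$ bits requires a rate bounded away from capacity. By the coding theorem for the Gaussian channel [25], each example is received with error probability exponentially small in $n$. The $2n$ vectors $\mathbf c$ span $\mathbb F_2^n$ with probability at least $1-2^{-n}$, and Gaussian elimination then recovers $s$. ∎
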